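\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathcal{K}}

\begin{document}
\begin{center}
{\large\bf A comparison theorem for canonical Von Mises' statistics\\
of independent observations with a splitting majorant}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Let the observations be independent, and let a canonical kernel of order $m$ be bounded in modulus by $g(t_1)\cdots g(t_m)$. We prove that the $m$th root of the modulus of the Von Mises' statistic is dominated by one explicit sum of independent random variables. The domination holds for all truncated moments of sufficiently high order, up to a factor depending only on $m$. Hence every log-concave bound for the tail of this sum carries over to the statistic with no loss in the exponent. For kernels bounded by $1$, the tail of the normed statistic is at most a constant, depending on $m$, times the tail of $|Z|^m$, where $Z$ is standard normal. It is also at most $\exp(7m-x^{2/m}/2)$.

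\noindent{\it Keywords and phrases}: canonical $U$- and $V$-statistics, splitting majorant, comparison of moments, distribution tail, H\"offding's inequality.
\end{abstract}

\begin{center}
{\bf 1. Introduction. Preliminary results}
\end{center}

This paper is concerned with the distribution tails of canonical $V$- and $U$-statistics of independent observations when the kernel is dominated by a product of functions of one variable. We compare every such statistic with the $m$th power of a single sum, losing only a factor that depends on the order $m$. The method is Lindeberg's replacement of one observation at a time, applied to the $m$th root of the statistic with a polynomial weight. No expansion of the kernel is used.

Let $X_1,\dots,X_n$ be independent random variables with values in a measurable space $\{\mathfrak X,\mathcal A\}$ and with distributions $F_1,\dots,F_n$. Let $g\colon\mathfrak X\to[0,\infty)$ be measurable, with $\E g(X_j)<\infty$ for all $j$.

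\begin{definition}
The class $\KK_m(g)$ consists of the measurable functions $f$ on $\mathfrak X^m$ that have the {\it splitting majorant}
\begin{equation}\label{maj}
|f(t_1,\dots,t_m)|\le g(t_1)\cdots g(t_m)
\end{equation}
and are {\it canonical}: the integral of $f$ in any one argument with respect to any $F_j$ vanishes for all values of the other arguments.
\end{definition}

For $f\in\KK_m(g)$ put $W_0=0$ and
$$
W_j=\sum_{1\le i_1,\dots,i_m\le j}f(X_{i_1},\dots,X_{i_m}),\qquad
W^*=\max_{j\le n}|W_j|,\qquad V_n=n^{-m/2}W_n.
$$

We recall what is known for identically distributed observations. For $m=1$ and $|f|\le1$, the inequality of H\"offding, 1963 gives $\PP(|V_n|\ge x)\le2e^{-x^2/2}$. Eaton, 1974, Pinelis, 1998, and Bentkus, 2004 refined bounds of this kind by comparing the truncated moments $\E(\,\cdot-a)_+^\alpha$ of a sum with those of an extremal sum. This leads to tail estimates that are exact up to a constant factor.

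For arbitrary $m$, condition (\ref{maj}) was used by Borisov, 1990, 1991. Under Bernstein's condition
\begin{equation}\label{bern}
\E g(X_1)^k\le\sigma^2L^{k-2}k!/2,\qquad k\ge2,
\end{equation}
he obtained the inequality
\begin{equation}\label{bor}
\PP(|V_n|\ge x)\le2\exp\Big(-\frac{c(m)\,x^{2/m}}{\sigma^2+Lx^{1/m}n^{-1/2}}\Big).
\end{equation}
Ruzankin, 2014 gave another proof of such inequalities and relaxed the assumption of independence. The estimates of Arcones and Gin\'e, 1993, Gin\'e et al., 2000, and Adamczak, 2006 involve finer norms of the kernel, but their constants in the exponent are unspecified. Major, 2007 found the right constant for moderate deviations of $U$-statistics. For $|f|\le1$, without further information on the variance, his bound is
\begin{equation}\label{major}
A(m)\exp\Big(-\frac{x^{2/m}}{2(1+cx^{1/m}n^{-1/2})}\Big).
\end{equation}
It exceeds $\exp(-x^{2/m}/2)$ by an unbounded factor once $x^{1/m}n^{-1/6}\to\infty$. The exponent $x^{2/m}/2$ is known for all $x$ in special cases: for nonnegative definite kernels of order two, by the Hilbert space inequality of Pinelis, 1994, and for homogeneous polynomials in Rademacher or similar sub-Gaussian variables (Major, 2006).

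Borisov and Volodko, 2015 treat $\varphi$-mixing observations by expanding the kernel in a uniformly bounded orthonormal basis. H\"older's inequality then bounds a moment of $V_n$ by a moment of the $m$th power of a normed sum. A notable feature of their result is that the constant in its exponent is inherited from sums and does not depend on $m$. In exchange, the size of the kernel is measured by the sum of the moduli of its coefficients, which may be infinite for a bounded kernel. This raises a question even for independent observations: {\it does the reduction to the $m$th power of a sum hold, with no loss in the exponent, under the majorant $(\ref{maj})$ alone?}

The goal of this paper is to show that it does, for every $g$ and in the whole range of deviations. It is not enough to expand a moment of $V_n$ and bound each term by its modulus. For $g\equiv1$ that computation leads to the generating function $e^\lambda-\lambda$ instead of $\cosh\lambda$, and hence to a loss of the type seen in (\ref{major}).

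\begin{center}
{\bf 2. Main results for independent observations}
\end{center}

We first construct the extremal sum. Write $g_j=g(X_j)$ and choose $\tau_j>0$ such that
$$
\E(g_j;\,g_j<\tau_j)\le\tfrac12\E g_j,\qquad \E(g_j;\,g_j>\tau_j)\le\tfrac12\E g_j.
$$
Put $\xi_j=g_j$ if $g_j>\tau_j$, and $\xi_j=-g_j$ if $g_j<\tau_j$. If $g_j=\tau_j$, let $\xi_j=\pm g_j$, where the sign is given by an independent coin whose bias is chosen so that $\E\xi_j=0$. Set $S_j=\xi_1+\dots+\xi_j$. For $g\equiv1$ this is the simple symmetric random walk.

\begin{theorem}\label{T1}
For every $m\ge1$ there are an integer $\alpha_m$ and a constant $K_m$, depending only on $m$, such that for every $f\in\KK_m(g)$, every real $a$, and every $q\ge\alpha_m$,
\begin{equation}\label{main}
\E\big((W^*)^{1/m}-a\big)_+^q\le K_m\,\E(S_n-a)_+^q.
\end{equation}
\end{theorem}

Below, $K_m'$ also denotes constants that depend only on $m$.

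\begin{corollary}\label{C1}
Let $f\in\KK_m(g)$. Then
$$
\E\exp\{\lambda(W^*)^{1/m}\}\le K_m\prod_{j\le n}\E e^{\lambda\xi_j},\qquad\lambda>0.
$$
If $Q$ is a positive, nonincreasing, log-concave function on $\mathbb R$ such that $\PP(S_n\ge y)\le Q(y)$ for all $y$, then
$$
\PP(W^*\ge y^m)\le K_m'Q(y),\qquad y\ge0.
$$
\end{corollary}

For example, for identically distributed observations satisfying (\ref{bern}), Bernstein's inequality for $S_n$ gives (\ref{bor}) with $c(m)=1/2$ and with $K_m'$ in place of the factor $2$.

\begin{corollary}\label{C2}
Let $f\in\KK_m(1)$, so that $|f|\le1$, and let $Z$ be standard normal. Then
\begin{equation}\label{gauss}
\PP(n^{-m/2}W^*\ge x)\le K_m'\,\PP(|Z|^m\ge x),\qquad x\ge0.
\end{equation}
Moreover, $\PP(W^*\ge y^m)\le K_m'\PP(S_n\ge y)$ for every nonnegative $y\in\{n,n-2,\dots\}$.
\end{corollary}

We do not track the constants in Theorem \ref{T1}. For H\"offding's form of the bound, a separate argument gives an explicit factor.

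\begin{theorem}\label{T2}
If $f\in\KK_m(1)$, then $\PP(|V_n|\ge x)\le\exp(7m-x^{2/m}/2)$ for all $x\ge0$.
\end{theorem}

\begin{remark}
Replacing $X_j$ by the pair $(j,X_j)$ shows that the kernel may depend on the indices $i_1,\dots,i_m$, and the majorant on $j$. Thus all the statements also hold for sums over distinct indices ($U$-statistics), and for incomplete sums or sums with weights in $[-1,1]$.
\end{remark}

\begin{remark}
If the index and the coin are included in the observation, then $\xi_j=h(X_j)$ for a single function $h$. The kernel $h(t_1)\cdots h(t_m)$ belongs to $\KK_m(g)$ and gives $W_j=S_j^m$. So (\ref{main}) and both bounds in Corollary \ref{C2} are optimal up to the constant factors; for (\ref{gauss}), let $n\to\infty$.

The factor in Theorem \ref{T2} has to grow exponentially in $m$. Let $m$ be even and let the $X_j$ be uniform on $[0,1]$. Put $f=1$ if each argument coincides with some other argument, and $f=0$ otherwise. This kernel is canonical, and $V_n$ is almost surely a constant that tends to $(m-1)!!>(m/e)^{m/2}$. Hence the factor cannot be less than $e^{m/(2e)}$.
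\end{remark}

\begin{remark}
Our bounds depend on the kernel only through $g$. They do not replace the variance-sensitive inequalities cited above, and we make no claim about mixing observations.
\end{remark}

{\it Proof of Theorem} \ref{T1}. It suffices to prove (\ref{main}) for $q=\alpha_m$, because for $q>\alpha_m$ the function $(y-a)_+^q$ is a positive mixture of the functions $(y-c)_+^{\alpha_m}$, $c\ge a$. We may assume that $\E g_j^{\alpha_m}<\infty$ for all $j$, since otherwise the right-hand side is infinite. Symmetrization preserves both $\KK_m(g)$ and $W_j$, so all kernels are taken to be symmetric.

\medskip
{\bf Step 1. Sums.} This step is a standard extremal argument. Fix $j$ and write $g,\tau,\xi$ for $g_j,\tau_j,\xi_j$. For $u(y)=(y-a)_+^q$, $q\ge2$, and a real number $s$, put
$$
r(y)=u(s+y)-u(s)-u'(s)y.
$$
Let $\ell$ be the affine function that coincides with $r$ at $\pm g$, with $\ell=0$ if $g=0$. Then $0\le r\le\ell$ on $[-g,g]$.

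\begin{lemma}\label{L1}
Let $\E g^q<\infty$. There is a number $b$, $0\le b\le u'(s+\tau)-u'(s)$, such that $\E\ell(h)\le\E r(\xi)+b\,\E h$ for every random variable $h$ with $|h|\le g$.
\end{lemma}

\begin{proof}
The slope of $\ell$ equals $\beta(g)$, where
$$
\beta(y)=\frac1{2y}\int_0^y\big(u'(s+x)+u'(s-x)-2u'(s)\big)\,dx.
$$
Since $u'$ is convex, $\beta$ is nonnegative and nondecreasing. Take $b=\beta(\tau)$, which satisfies the stated bounds. The function $\ell(y)-by$ is nondecreasing if $g\ge\tau$ and nonincreasing if $g\le\tau$. Its maximum on $[-g,g]$ is therefore attained at $\xi$. Hence $\ell(h)\le r(\xi)+b(h-\xi)$, and we take expectations.
\end{proof}

In particular, $\E u(s+h)\le\E u(s+\xi)$ if $\E h=0$. Replacing the summands one at a time, we obtain
\begin{equation}\label{sums}
\E(h_1+\dots+h_n-a)_+^q\le\E(S_n-a)_+^q
\end{equation}
for independent centered $h_j$ with $|h_j|\le g_j$. Taking $h_j=\pm f(X_j)$ and using Doob's inequality proves the theorem for $m=1$, with $\alpha_1=2$ and $K_1=8$. Taking $h_j=-\xi_j$ shows that $\E|S_n|^q\le2\E(S_n)_+^q$.

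\medskip
{\bf Step 2. A rough moment bound.} Let $f\in\KK_k(g)$. For $1\le l\le k$, denote by $W_j^{(l)}(t)$ the statistic of order $k-l$ based on $X_1,\dots,X_j$ with the kernel $g(t)^{-l}f(t,\dots,t,\cdot)$, in which $l$ arguments equal $t$. Put it equal to zero if $g(t)=0$. For $l<k$ this kernel belongs to $\KK_{k-l}(g)$, and $|W_j^{(k)}(t)|\le1$. We have
\begin{equation}\label{incr}
W_j-W_{j-1}=\sum_{l=1}^k\binom kl g_j^l\,W_{j-1}^{(l)}(X_j).
\end{equation}
The term with $l=1$ is a martingale difference. Write $\E_{j-1}$ for the conditional expectation given $X_1,\dots,X_{j-1}$.

\begin{lemma}\label{L2}
If $f\in\KK_k(g)$ and $p\ge2k$, then $\E|W_n|^{p/k}\le C(p)\,\E(S_n)_+^p$.
\end{lemma}

\begin{proof}
We use induction on $k$. Put $\nu=p/k\ge2$, $B=\|S_n\|_p$, and $G_x=\sum_j\E g_j^x$. For $2\le x\le p$, the Marcinkiewicz--Zygmund inequality gives $G_x\le\E(\sum\xi_j^2)^{x/2}\le CB^x$. By the induction hypothesis, $\|W_{j-1}^{(l)}(t)\|_\nu\le CB^{k-l}$ for all $t$.

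For an adapted sequence $Y_j$, Rosenthal's inequalities (Burkholder, 1973) state that
$$
\Big\|\sum Y_j\Big\|_\nu\le C\Big\|\sum\E_{j-1}|Y_j|\Big\|_\nu+C\Big(\sum\E|Y_j|^\nu\Big)^{1/\nu},
$$
and that for martingale differences the first term on the right may be replaced by $C\|\sum\E_{j-1}Y_j^2\|_{\nu/2}^{1/2}$. Sum (\ref{incr}) over $j$ and apply these inequalities together with Minkowski's inequality. The term $l=1$ contributes at most $CB^{k-1}(G_2^{1/2}+G_\nu^{1/\nu})$ to $\|W_n\|_\nu$. A term $l\ge2$ contributes at most $CB^{k-l}(G_l+G_{l\nu}^{1/\nu})$. Each of these is at most $CB^k$, and $B^p\le2\E(S_n)_+^p$.
\end{proof}

{\bf Step 3. A deterministic inequality.} Fix $k\ge2$. For an integer $\alpha\ge3$ and a real $a$, put
$$
\gamma=2k+2,\qquad u(y)=(y-a)_+^\alpha,\qquad \psi(y)=y^\gamma u(y),\qquad \Psi(v)=\psi(|v|^{1/k}).
$$
The function $\Psi$ is even, convex, and of class $C^2$, since for $y>0$
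\begin{equation}\label{der}
\begin{aligned}
k\Psi'(y^k)&=y^{\gamma-k}\big[\gamma u(y)+yu'(y)\big],\\
k^2\Psi''(y^k)&=y^{\gamma-2k}\big[\gamma(\gamma-k)u(y)+(2\gamma-k+1)yu'(y)+y^2u''(y)\big].
\end{aligned}
\end{equation}
Consider numbers $s,g>0$, $\rho\ge0$, $D$, and $R$ such that
\begin{equation}\label{DR}
|D|\le\rho^{k-1}g,\qquad |R|\le(\rho+g)^k-\rho^k-k\rho^{k-1}g.
\end{equation}
Put $h=D/s^{k-1}$, and write $\bar y$ for the point of $[-g,g]$ nearest to $y$. Let $r$ and $\ell$ be as in Step 1, and put
$$
\Delta(y)=u(y+g)-u(y),\qquad H(y)=y^{\gamma-1}g\Delta(y)+g^2(y+g)^{\gamma-2}u(y+g).
$$
In Steps 3 and 4, constants $C$ depend only on $k$, and constants $K$ only on $k$ and $\alpha$.

\begin{lemma}\label{L3}
There is $\alpha_0(k)$ such that, for $\alpha\ge\alpha_0(k)$,
$$
\Psi(s^k+kD+R)\le\psi(s)+\psi'(s)h+s^\gamma\ell(\bar h)+K\big[H(\rho)+g^2s^{\gamma-2}u(g)\big].
$$
\end{lemma}

In the application, $s^k$ is the modulus of the statistic, and $\rho$ measures the statistics of lower order in (\ref{incr}). The point is that the main error term is evaluated at $\rho$ rather than at $s$. When $\rho$ is well below $s$, the increment $h$ stays away from $\pm g$, and the gap between $\ell$ and $r$ absorbs the error.

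\begin{proof}
Put $v=s^k+kD+R$, $s'=|v|^{1/k}$, $\delta=|s-\rho|$, and
$$
N=s^{-\gamma}\big(\psi(s')-\psi(s)-\psi'(s)h\big).
$$
We shall fix a small $\varepsilon=\varepsilon(k)\in(0,1)$ and then a large $\alpha_0$. The constants $C$ do not depend on $\varepsilon$.

We start with some general estimates. The function $\Delta$ is nonnegative, nondecreasing, and convex. Also, $gu'(s)\le\Delta(s)$, and the slope of $\ell$ is at most $\Delta(s)/(2g)$. For $y+g>a$, the ratio
\begin{equation}\label{ratio}
\frac{\Delta(y)}{u(y+g)}=1-\Big(1-\frac g{y+g-a}\Big)_+^\alpha
\end{equation}
is nonincreasing in $y$. By (\ref{DR}),
\begin{equation}\label{size}
(s')^k\le s^k+k|D|+|R|\le s^k+(\rho+g)^k-\rho^k\le(\max\{s,\rho\}+g)^k.
\end{equation}
Convexity gives $\psi'(s)|h|=k\Psi'(s^k)|D|\le\Psi(s^k+k|D|)$. Therefore
\begin{equation}\label{crude}
s^\gamma N\le2\psi(\max\{s,\rho\}+g).
\end{equation}

Suppose that $\rho\le2s$ and $g\le\varepsilon s$. Then $|h|\le Cg$, $|R|\le Cg^2s^{k-2}$, and $v>0$. Put $z=\max\{s'-s,h\}$. Concavity of the $k$th root gives $h\le z\le h+Cg^2/s$, so
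$$
\psi(s')\le\psi(s+z)\le s^\gamma\big(1+\gamma h/s+Cg^2/s^2\big)u(s+z).
$$
Consequently, in this range,
\begin{equation}\label{taylor}
N\le r(z)+C\Big[\frac{g^2}su'(s)+\frac gs|u(s+z)-u(s)|+\frac{g^2}{s^2}u(s+z)\Big].
\end{equation}

{\it Case} 1: $\rho\le s$. Here $|h|\le g(1-\delta/s)$, so $\bar h=h$. By (\ref{size}) and the convexity of $y^{k/2}$, we have $(s')^2\le s^2+(\rho+g)^2-\rho^2=(s+g)^2-2\delta g$. Hence
\begin{equation}\label{shrink}
s'\le s+g-\delta g/(s+g).
\end{equation}
Put $A=s+g-a$. If $A\le0$, then $N=0$; so let $A>0$. The function $\Gamma=\ell-r$ is concave and vanishes at $\pm g$. If $g\le\varepsilon s$, then $-g\le z\le g-g\delta/(2s)$. In this case (\ref{taylor}) and the bound on the slope of $\ell$ give
\begin{equation}\label{gap}
N\le\ell(h)-\Gamma(z)+C\Big[\frac gs\Delta(s)+\frac{g^2}{s^2}u(s+g)\Big].
\end{equation}

(1a) {\it Let $\delta\le A/4$.} Using (\ref{gap}) for $g\le\varepsilon s$ and (\ref{crude}) for $g>\varepsilon s$, we get $s^\gamma N\le s^\gamma\ell(h)+KH(s)$. Furthermore, $u(s+g)\le2^\alpha u(\rho+g)$, and so $\Delta(s)\le2^\alpha\Delta(\rho)$ by (\ref{ratio}). If $\rho\ge s/2$, this gives $H(s)\le KH(\rho)$. If $\rho<s/2$, then $s<2\delta\le A/2$. It follows that $u(s+g)\le2^\alpha u(g)$ and $s\Delta(s)\le\alpha gu(s+g)$. Thus
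$$
H(s)\le Kg^2(s^{\gamma-2}+g^{\gamma-2})u(g)\le K\big[g^2s^{\gamma-2}u(g)+H(\rho)\big].
$$

(1b) {\it Let $\delta>A/4$ and $g\le\varepsilon s$.} We show that $N\le\ell(h)$. Note that $A<4s$.

First let $z\le0$. Then $r(z)\le r(h)$, $|u(s+z)-u(s)|\le gu'(s)$, and $u(s)\le Au'(s)\le4su'(s)$. So (\ref{taylor}) yields $N\le\ell(h)-\Gamma(h)+Cg^2u'(s)/s$. On the other hand,
$$
\Gamma(h)\ge\frac\delta s\,\Gamma(0)\ge\frac\delta{2s}\,r(g)\ge\frac{\delta g^2}{4s}u''(s)
\ge\frac{\delta g^2(\alpha-1)}{4sA}u'(s)\ge\frac{\alpha-1}{16}\,\frac{g^2}su'(s).
$$
This suffices when $\alpha$ is large.

Now let $z>0$. By (\ref{ratio}), $\Delta(s)\ge u(s+g)g/(4s)$. Hence the last term in (\ref{gap}) is at most $C_0g\Delta(s)/s$, where $C_0=C_0(k)$. Put $\theta=gA/(\varepsilon\alpha s)$. Then $\theta\le A/\alpha$. For $\alpha\ge8/\varepsilon$ we also have $\theta\le g\delta/(2s)\le g/2$. Thus $0<z\le g-\theta$, and concavity gives $\Gamma(z)\ge\Gamma(g-\theta)/2$. Since $\Gamma''(y)=-u''(s+y)$, Green's formula on $[-g,g]$ yields
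$$
\Gamma(g-\theta)\ge\frac\theta{2g}\int_{-g}^{g-\theta}(g+y)u''(s+y)\,dy
\ge\frac\theta4\int_{-\theta}^{g-\theta}u''(s+y)\,dy
\ge\frac{\theta(\alpha-1)}{4A}\Delta(s-\theta).
$$
By (\ref{ratio}), $\Delta(s-\theta)\ge(1-\theta/A)^\alpha\Delta(s)\ge\Delta(s)/4$. Therefore $\Gamma(z)\ge g\Delta(s)/(64\varepsilon s)$, and it suffices to take $\varepsilon\le1/(64C_0)$.

(1c) {\it Let $\delta>A/4$ and $g>\varepsilon s$.} Put $\omega=(g+h)/(2g)\ge\delta/(2s)$. We have
$$
u(s)+u'(s)h+\ell(h)=\omega u(s+g)+(1-\omega)u(s-g).
$$
Also $u(s)\le e^{-\alpha g/A}u(s+g)\le Au(s+g)/(\alpha g)$. For $\alpha\ge16\gamma$ this implies $\gamma u(s)|h|/s\le\omega u(s+g)/2$. So it is enough to prove that
\begin{equation}\label{big}
\psi(s')\le\tfrac12\omega s^\gamma u(s+g)+KH(\rho).
\end{equation}
Since $g>\varepsilon s$, we have $(s+g)^\gamma u(\rho+g)\le KH(\rho)$. This settles the case $s'\le\rho+g$.

Let $s'>\rho+g$, and put $\kappa=s/(s+g)<1/(1+\varepsilon)$. We claim that $\omega\ge(1-\kappa)/2$. This is clear if $h\ge0$, so let $h<0$. As $-v\le(\rho+g)^k$, we must have $v>(\rho+g)^k$. By (\ref{DR}) this forces $k|D|<s^k-\rho^k\le ks^{k-1}\delta$, that is, $|h|<\delta$. Hence $|h|\le g(1-|h|/s)$. This means that $|h|\le\kappa g$, which proves the claim.

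By (\ref{shrink}),
$$
s'-a\le\kappa A+(1-\kappa)(\rho+g-a)\le\max\big\{\sqrt\kappa A,\ 2(\rho+g-a)_+\big\}.
$$
For the second inequality, regard the middle expression as a convex combination with weights $\sqrt\kappa$ and $1-\sqrt\kappa$. Since $s'\le s+g=s/\kappa$, we obtain
$$
\psi(s')\le\kappa^{\alpha/2-\gamma}s^\gamma u(s+g)+KH(\rho).
$$
If $\alpha$ is large, then $\kappa^{\alpha/2-\gamma}\le(1-\kappa)/4$ for all $\kappa<1/(1+\varepsilon)$. This gives (\ref{big}).

{\it Case} 2: $\rho>s$. If $g>\varepsilon\rho/2$, then (\ref{crude}) gives $s^\gamma N\le KH(\rho)$. So let $g\le\varepsilon\rho/2$.

(2a) {\it Let $\rho>2s$.} For small $\varepsilon$ we have $s^k+k|D|+|R|\le(3\rho/4)^k$. Moreover, $|R|\le Cg^2\rho^{k-2}$ and $|kD+R|\le Cg\rho^{k-1}$. At the point $3\rho/4$, the quantity $u+\rho u'+\rho^2u''$ is at most $32u(\rho)$. Taylor's formula and (\ref{der}) now give
$$
s^\gamma N\le\Psi'(s^k)|R|+\tfrac12(kD+R)^2\Psi''\big((3\rho/4)^k\big)\le Cg^2\rho^{\gamma-2}u(\rho)\le CH(\rho).
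$$

(2b) {\it Let $\rho\le2s$.} Then $g\le\varepsilon s$, so (\ref{taylor}) applies. By (\ref{DR}) and (\ref{size}), $|h|\le g+Cg\delta/s$ and $(s')^k\le(s+g)^k+Cg\delta s^{k-2}$. Hence $|z|\le g+\eta$, where $\eta=Cg\delta/s$. For small $\varepsilon$ we have $\eta\le\delta/2$; also $\eta\le Cg$.

The slope of a chord of a convex function increases with both endpoints. Applying this to $u$ and to $u'$, we find for $|y|\le g+\eta$ that
\begin{align*}
|u(s+y)-u(s)|&\le u(s+g+\eta)-u(s)\le C\Delta(\rho),\\
|r'(y)|&\le u'(s+g+\eta)-u'(s)\le C\Delta'(s+\delta/2)\le C\Delta(\rho)/\delta.
\end{align*}
Since $|z-\bar z|\le\eta$ and $0\le\bar z-\bar h\le Cg^2/s$, it follows that
$$
r(z)\le r(\bar z)+C\frac gs\Delta(\rho)\le\ell(\bar z)+C\frac gs\Delta(\rho)\le\ell(\bar h)+C\frac gs\Delta(\rho).
$$
Finally, $gu'(s)\le\Delta(\rho)$ and $u(s+z)\le u(\rho+g)$. Substituting in (\ref{taylor}) and using $s\le\rho$, we get $s^\gamma N\le s^\gamma\ell(\bar h)+CH(\rho)$.
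\end{proof}

{\bf Step 4. Induction on the order.} Let $k\ge2$, and suppose that the theorem holds for all orders less than $k$. Fix an integer $\alpha\ge\alpha_0(k)$ that exceeds $\alpha_1,\dots,\alpha_{k-1}$, and put $\alpha_k=\alpha+\gamma+1$. Let $f\in\KK_k(g)$ and $s_j=|W_j|^{1/k}$.

Fix $j$ and write $s=s_{j-1}$, $g=g_j$, $\tau=\tau_j$, $\xi=\xi_j$, $\hat g=\max\{g,\tau\}$, and
$$
\rho=\max_{1\le l<k}\big|W_{j-1}^{(l)}(X_j)\big|^{1/(k-l)}.
$$
By (\ref{incr}), $\pm W_j=s^k+kD+R$, where the sign is that of $W_{j-1}$, the bounds (\ref{DR}) hold, and $\E_{j-1}D=0$. Apply Lemma \ref{L3}, which is trivial for $g=0$, and then apply Lemma \ref{L1} to $\bar h$, conditionally on $X_1,\dots,X_{j-1}$. Since $\E_{j-1}h=0$, the additional error is at most the conditional expectation of
$$
bs^\gamma|\bar h-h|\le kg\rho^{\gamma-1}(\rho-s)_+\big(u'(s+\tau)-u'(s)\big)
\le kg\rho^{\gamma-1}\big(u(\rho+\tau)-u(\rho)\big).
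$$
The last step uses that $u(y+\tau)-u(y)$ is convex and nonnegative. We obtain
\begin{equation}\label{step}
\E_{j-1}s_j^\gamma u(s_j)\le s^\gamma\,\E_{j-1}u(s+\xi)+K\,\E_{j-1}Y_j(u),
\end{equation}
where
$$
Y_j(u)=\rho^{\gamma-1}g\big(u(\rho+\hat g)-u(\rho)\big)+g^2(\rho^{\gamma-2}+g^{\gamma-2})u(\rho+g)+g^2s^{\gamma-2}u(g).
$$
For $s=0$, inequality (\ref{step}) follows by letting $s\downarrow0$ in Lemma \ref{L3}.

Both sides of (\ref{step}) are linear in $u$, and $K$ does not depend on $a$. So (\ref{step}) also holds for the mixture
$$
u_j(y)=\E(y+S_n-S_j-a)_+^\alpha.
$$
We have $\E u_j(y+\xi_j)=u_{j-1}(y)$, and $u_j(y)\ge(y-a)_+^\alpha$ by Jensen's inequality. Therefore, for every stopping time $T\le n$,
\begin{equation}\label{stop}
\E s_T^\gamma(s_T-a)_+^\alpha\le\E s_T^\gamma u_T(s_T)\le K\sum_{j=1}^n\E Y_j(u_j).
\end{equation}

We estimate $\E Y_j(u_j)$ by the induction hypothesis. Put $S=S_{j-1}$ and $\zeta=|W_{j-1}^{(l)}(t)|^{1/(k-l)}$, where $t$ and $l<k$ are fixed. For $p\in\{\gamma-2,\gamma-1\}$, $q\in\{\alpha-1,\alpha\}$, and every real $c$,
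\begin{equation}\label{transfer}
\begin{aligned}
\E\zeta^p(\zeta-c)_+^q&\le K\,\E S_+^p(S-c)_+^q,\\
\E(\zeta-c)_+^q&\le K\,\E\big((S-c)_+^q;\,S\ge0\big)+K(-c)_+^q.
\end{aligned}
\end{equation}
For $c\ge0$, expand $\zeta^p$ in powers of $\zeta-c$ and apply (\ref{main}) to each term. For $c<0$, use $(\zeta-c)^q\le2^q(\zeta^q+|c|^q)$, then (\ref{main}) with $a=0$, and Lemma \ref{L2} for $\E\zeta^p$.

Now write $u$ for $u_j$ and condition on $X_j$. The terms of $Y_j(u)$ that contain $\rho$ are nondecreasing in $\rho$, so the maximum over $l$ may be replaced by a sum. Write $u(\rho+\hat g)-u(\rho)=\int_0^{\hat g}u'(\rho+x)\,dx$ and apply (\ref{transfer}). For the last term of $Y_j(u)$, use Lemma \ref{L2} with $p=\gamma-2=2k$. This gives
$$
\E Y_j(u)\le K\,\E\Big[S_+^{\gamma-1}g\big(u(S+\hat g)-u(S)\big)
+\big(g^2S_+^{\gamma-2}+g^\gamma\big)u(S+g)\mathbf 1_{\{S\ge0\}}+g^\gamma u(g)\Big].
$$
For every nonnegative nondecreasing function $\chi$,
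$$
\E g\chi(\hat g)=\E\xi_+\chi(\xi_+)+\chi(\tau)\E\xi_+\le2\,\E\xi_+\chi(\xi_+),
$$
because $\E\xi=0$. Since $S$ is independent of $\xi$, we may thus replace both $g$ and $\hat g$ by $\xi_+$ in the bound for $\E Y_j(u)$, at the cost of a factor $2$.

Put $w(y)=y_+^\gamma$ and
\begin{align*}
I_{w,u}(y)&=\E\big(w(y+\xi)-w(y)\big)u(y+\xi)\\
&=w'(y)\,\E\,\xi\big(u(y+\xi)-u(y)\big)+\E\big(w(y+\xi)-w(y)-w'(y)\xi\big)u(y+\xi).
\end{align*}
Both integrands in the second line are nonnegative. For $y\ge0$ and $\xi>0$ we have $w(y+\xi)-w(y)-w'(y)\xi\ge\xi^2y^{\gamma-2}+\xi^\gamma$. Hence all the terms involving $S$ in our bound are together at most $K\,\E I_{w,u}(S)$.

The same representation shows that $I_{w,u}\ge0$ for any convex nondecreasing $w$ and any nonnegative nondecreasing $u$. Therefore
$$
I_{w,u}''=I_{w'',u}+2I_{w',u'}+I_{w,u''}\ge0.
$$
By Jensen's inequality, the remaining term satisfies $\E\xi_+^\gamma u(\xi_+)=I_{w,u}(0)\le\E I_{w,u}(S)$. Altogether,
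$$
\E Y_j(u_j)\le K\,\E I_{w,u_j}(S_{j-1})=K\big[\E w(S_j)u_j(S_j)-\E w(S_{j-1})u_{j-1}(S_{j-1})\big].
$$
The sum in (\ref{stop}) telescopes, and we conclude that
\begin{equation}\label{weighted}
\E s_T^\gamma(s_T-a)_+^\alpha\le K\,\E(S_n)_+^\gamma(S_n-a)_+^\alpha\qquad\text{for all real }a.
\end{equation}

It remains to remove the weight. Put $s^*=\max_js_j$ and let $y>a\ge0$. Apply (\ref{weighted}) with $(a+y)/2$ in place of $a$, taking for $T$ the first $j$ with $s_j\ge y$, or $n$ if there is none. On the event $S_n>(a+y)/2$ we have $S_n/y\le2(S_n-a)/(y-a)$. Hence
$$
(y-a)^{\alpha+\gamma}\,\PP(s^*\ge y)\le K\,\E\big((S_n-a)^{\alpha+\gamma};\ y-a<2(S_n-a)\big).
$$
Integration over $y>a$ gives (\ref{main}) with $q=\alpha_k$ and $a\ge0$. For $a<0$, use $(s^*-a)^q\le2^q((s^*)^q+|a|^q)$ and note that both $\E(S_n)_+^q$ and $|a|^q$ are at most $\E(S_n-a)_+^q$. The theorem is proved.\hfill$\square$

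\medskip
{\it Proof of Corollary} \ref{C1}. Put $\alpha=\alpha_m$. The first claim follows by integrating (\ref{main}), with $q=\alpha$, against $e^{\lambda a}\,da$. For the second we use an argument of Pinelis, 1998. Choose $\lambda\ge0$ such that $Q(x)\le Q(y)e^{-\lambda(x-y)}$ for all $x$. If $\lambda=0$, then $Q(y)\ge1$ and there is nothing to prove. Otherwise,
$$
\E(S_n-a)_+^\alpha\le\alpha!\,\lambda^{-\alpha}e^{\lambda(y-a)}Q(y).
$$
Markov's inequality and (\ref{main}) with $a=y-\alpha/\lambda$ give the claim with $K_m'=K_m\,\alpha!\,(e/\alpha)^\alpha$.\hfill$\square$

\medskip
{\it Proof of Corollary} \ref{C2}. For the simple random walk, $\PP(S_n\ge y)\le4.47\,\PP(\sqrt nZ\ge y)$ for all $y$ (see Bentkus, 2004, Theorem 1.3), and the right-hand side is log-concave. The log-linear interpolation of $\PP(S_n\ge y)$ between the points $-n,-n+2,\dots,n$ is also log-concave (ibid., Lemma 4.1). Extend it by $1$ to the left and by a sufficiently steep exponential to the right. Now apply Corollary \ref{C1} to these two functions.\hfill$\square$

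\medskip
{\it Proof of Theorem} \ref{T2}. We resample one observation, as in the methods of Boucheron et al., 2005 and Chatterjee, 2007. For even $p\ge2$ put
$$
\mu_p=\exp\big\{3m+2m\sqrt{e(p-2)/n}\big\}\,n^{p/2}(p-1)!!,
$$
and recall that $(p/e)^{p/2}\le(p-1)!!\le\sqrt2\,(p/e)^{p/2}$. We prove by induction on $p$ that $\E|W|^{p/k}\le\mu_p$ for every unnormed statistic $W$ with a symmetric kernel in $\KK_k(1)$, $k\le m$, based on any subset of the observations.

Let $p\le4k$. In the expansion of $\E W^4$, a term vanishes if some index occurs only once. The other terms contain at most $2k$ different indices, so there are at most $(2ekn)^{2k}$ of them. Thus
$$
\E|W|^{p/k}\le(2ekn)^{p/2}\le(2e^2k/p)^{p/2}\,n^{p/2}(p-1)!!\le\mu_p,
$$
because $(2e^2k/p)^{p/2}\le(e^2/2)^{2k}\le e^{3k}$.

Let $p>4k$. Put $q=p/k$, $\chi(v)=|v|^{q-1}\operatorname{sgn}v$, and $B=\mu_{p-2}^{1/(p-2)}\ge\sqrt{n(p-2)/e}$. For a fixed $i$, let $d_l=W^{(l)}(X_i)$, where $W^{(l)}$ is defined as in Step 2 from the sample with $X_i$ removed. The sum of the terms of $W$ whose first index is $i$ equals $T_i=\sum_{l=1}^k\binom{k-1}{l-1}d_l$, and $\E|W|^q=\sum_i\E\chi(W)T_i$.

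Let a prime denote the replacement of $X_i$ by an independent copy. Then $W-W'=k(d_1-d_1')+R-R'$, where $R=\sum_{l\ge2}\binom kld_l$. The conditional mean of $d_1'$ given the original sample is zero. Using this, exchangeability, and the convexity of $|v|^{q-2}$, we get
\begin{align*}
\E\chi(W)d_1&=\tfrac12\E\big(\chi(W)-\chi(W')\big)(d_1-d_1')
\le\tfrac{q-1}2\,\E|W|^{q-2}|W-W'|\,|d_1-d_1'|\\
&\le\tfrac{q-1}2\,\E|W|^{q-2}\big[k\big(d_1^2+(d_1')^2\big)+(|R|+|R'|)(|d_1|+|d_1'|)\big].
\end{align*}
By the induction hypothesis, the $L_{p-2}$-norms of $|W|^{1/k}$ and of $|d_l|^{1/(k-l)}$, $l<k$, are at most $B$; also $|d_k|\le1$. H\"older's inequality therefore gives
\begin{align*}
\E\chi(W)d_1&\le(p-k)B^{p-2}\big[1+(k-1)B^{-1}(1+1/B)^{k-2}\big],\\
\E|\chi(W)(T_i-d_1)|&\le(k-1)B^{p-2}(1+1/B)^{k-2}.
\end{align*}
Summing over $i$, we obtain $\E|W|^q\le n(p-1)\mu_{p-2}\,e^{2m/B}$. This is at most $\mu_p$, since $(p-2)^{-1/2}\le\sqrt{p-2}-\sqrt{p-4}$. The induction is complete.

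Finally, put $y=x^{2/m}$. We may assume that $14\le y\le n$, since otherwise the claim is trivial. Choose an even $p$ with $|p-y|\le1$. Then $(p/(ey))^{p/2}\le\exp\{-y/2+1/(2y)\}$, and Markov's inequality yields
$$
\PP(|V_n|\ge x)\le\mu_p(ny)^{-p/2}\le\sqrt2\,\exp\big\{(3+2\sqrt e)m+1/28-y/2\big\}\le e^{7m-y/2}.
$$
The theorem is proved.\hfill$\square$

\begin{center}
{\bf References}
\end{center}
{\small\parindent=0pt\parskip=3pt

Adamczak, R., 2006. Moment inequalities for $U$-statistics. Ann. Probab. 34, 2288--2314.

Arcones, M.A., Gin\'e, E., 1993. Limit theorems for $U$-processes. Ann. Probab. 21, 1494--1542.

Bentkus, V., 2004. On Hoeffding's inequalities. Ann. Probab. 32, 1650--1673.

Borisov, I.S., 1990. Exponential inequalities for the distributions of von Mises and $U$-statistics. In: Probability Theory and Mathematical Statistics (Vilnius, 1989), Vol.~1, 166--178.

Borisov, I.S., 1991. Approximation of distributions of von Mises statistics with multidimensional kernels. Siberian Math. J. 32, 554--566.

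Borisov, I.S., Volodko, N.V., 2015. A note on exponential inequalities for the distribution tails of canonical von Mises' statistics of dependent observations. Statist. Probab. Lett. 96, 287--291; arXiv:0907.0058.

Boucheron, S., Bousquet, O., Lugosi, G., Massart, P., 2005. Moment inequalities for functions of independent random variables. Ann. Probab. 33, 514--560.

Burkholder, D.L., 1973. Distribution function inequalities for martingales. Ann. Probab. 1, 19--42.

Chatterjee, S., 2007. Stein's method for concentration inequalities. Probab. Theory Related Fields 138, 305--321.

Eaton, M.L., 1974. A probability inequality for linear combinations of bounded random variables. Ann. Statist. 2, 609--613.

Gin\'e, E., Lata{\l}a, R., Zinn, J., 2000. Exponential and moment inequalities for $U$-statistics. In: High Dimensional Probability II, Progr. Probab. 47, 13--38.

H\"offding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13--30.

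Major, P., 2006. A multivariate generalization of Hoeffding's inequality. Electron. Commun. Probab. 11, 220--229.

Major, P., 2007. On a multivariate version of Bernstein's inequality. Electron. J. Probab. 12, 966--988.

Pinelis, I., 1994. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1679--1706.

Pinelis, I., 1998. Optimal tail comparison based on comparison of moments. In: High Dimensional Probability, Progr. Probab. 43, 297--314.

Ruzankin, P.S., 2014. On exponential inequalities for canonical $V$-statistics. Sib. \`Elektron. Mat. Izv. 11, 70--75.

}
\end{document}
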